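# Can a Private Workload Be Doubly Robust? Sharp Tradeoffs Between Rounds, Sample Size and Causal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal workload publishes noisy averages of the moments used by doubly robust estimators. We ask whether double robustness itself survives such a release. We take $d$ binary covariates and the usual working models, a main-effects logistic propensity score and an additive outcome regression, at least one of which is correct. The mechanism may measure arbitrarily many bounded queries with Gaussian noise over $K$ adaptive rounds.

For every fixed $K$, no such mechanism estimates the average treatment effect consistently from polynomially many records. For larger samples we determine the minimax error $R$. Define $k$ by $\binom dk\approx n^2$. When the rounds use disjoint batches,
$$\log(1/R)\sim\tfrac12\min\{(2k)^K\log k,\ \log n\},$$
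and reusing records changes $\log(1/R)$ by at most a factor depending on $K$. A fixed workload therefore reaches the root-$n$ exponent only at $\log n=d^{1/5+o(1)}$, and ordinary marginals attain this threshold. With disjoint batches, two rounds lower it to $\log n\sim(\log d)^2/(16\log\log d)$, and polynomial sample sizes require $\Theta(\log\log d)$ rounds.

## 1 Introduction

Many differentially private (DP) synthetic tables are built from noisy answers to a list of linear queries, called a workload. Asiaee and Aryan (2026) design this list for causal inference. Their *causal workload* records feature means and outcome-weighted feature means in each treatment arm, because these moments appear in doubly robust scores. Their \textsc{Causal-AIM} variant chooses the measurements over $K$ rounds. Their bound for the average treatment effect (ATE) contains an approximation term that depends on the feature map, and they make no claim about the best possible choice.

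Analysts use a doubly robust estimator because it works when either of two models is correct. This suggests the following question.

> *Can a workload keep that guarantee, and how many records and rounds does it take?*

The two halves of the guarantee turn out to have very different prices. A correct additive outcome model needs one round and polynomially many records. A correct logistic propensity model needs superpolynomially many records for any fixed number of rounds, whatever the queries.

**Key idea: two arms give a rational approximation.** With $n$ records, a workload can afford all interactions of order up to about $k$, where $\binom dk\approx n^2$. The odds of treatment are a ratio of the two arms' densities. Moments of order $k$ in both arms therefore support a Padé approximation to the odds, accurate to order about $2k$. Each round that refines the propensity score raises its error to the power $2k$. The final inverse-probability weights are applied to one arm at a time and gain only the power $k$.

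**Why can no other workload do better?** We construct a chain of hidden sets of covariates. Each set affects the data only through high-order interactions in the preceding set, so one round uncovers one link. The chain lies exactly within the logistic model, and its coefficients shrink at the Padé rate.

**Our contributions.**

1. We give a doubly robust estimator based on reweighted marginals (Theorem 1).
2. We prove a lower bound for all adaptive Gaussian workloads, including those that reuse records (Theorem 2).
3. We obtain the minimax error exponent, with its leading constant for disjoint batches (Theorem 3), and the resulting sample-size and round thresholds.
4. We transfer the bounds to confidence intervals. The proofs are in Appendix A.

## 2 Related Work

**Workload-based DP synthetic data.** AIM selects marginals adaptively (McKenna et al., 2022), and Ding et al. (2026) study which moments to match for a given class of linear queries. Our setting and measurement mechanism come from Asiaee and Aryan (2026). We optimize over all workloads for a nonlinear target.

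**Causal inference under DP.** Lee et al. (2019), Lebeda et al. (2025) and Stewardson et al. (2026) release treatment-effect estimates directly. Their mechanisms are not restricted to a few rounds of linear queries, so our lower bound does not apply to them.

**Double robustness from moments.** Linear regression is doubly robust when suitable inverse-propensity weights are linear in the features (Robins et al., 2007; Kline, 2011; Chattopadhyay and Zubizarreta, 2023). A main-effects logistic model does not have this property. We use the augmented score of Robins et al. (1994) and a balancing equation in the spirit of Imai and Ratkovic (2014).

**Polynomial summaries of logistic models.** Replacing a link function by a polynomial to obtain one-shot summaries is an established idea (Huggins et al., 2017; Zheng et al., 2017; Kulkarni et al., 2021). We add a rational approximation across arms, recentering between rounds, and a matching lower bound.

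**Limits on interaction.** Daniely and Feldman (2019) and Dagan and Feldman (2020) prove exponential lower bounds for noninteractive locally private learning. Joseph et al. (2020) separate numbers of rounds through pointer chasing, and Auddy et al. (2026) study interaction in private vertical federated regression. Hidden sparse parities are a standard source of query lower bounds (see Joshi et al., 2024).

The closest technique is that of Cheu and Ullman (2021), who obtain a $\binom d{\le k}^{1/2}$ sample bound for sparse parities by replacing one record at a time. We borrow that step. To our knowledge, the chain inside the logistic model, its analysis under record reuse, and the resulting rates are new.

## 3 Problem Setup

The data are $n$ independent copies of $W=(X,T,Y)\in\{\pm1\}^d\times\{0,1\}\times[-1,1]$. Write $e(x)=\Pr(T=1\mid X=x)$ and $m_t(x)=\mathbb E[Y\mid T=t,X=x]$. Under unconfoundedness the ATE is $\tau=\mathbb E[m_1(X)-m_0(X)]$.

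Let $\phi(x)=(1,x)$, which spans the same functions as the concatenated one-hot encoding. Let $\chi_S(x)=\prod_{i\in S}x_i$. Fix $\eta\in(0,1/2)$ and $\kappa\in(0,1/2]$, and put $B=\log\{(1-\eta)/\eta\}$.

**Assumption 1 (Overlap and design).** We have $e(x)\in[\eta,1-\eta]$. For all $v\in\mathbb R^{d+1}$ and $q\ge2$,
$$\mathbb E(v^\top\phi)^2\ge\kappa\|v\|_2^2,\qquad \|v^\top\phi\|_{L^q}\le\sqrt{q/\kappa}\,\|v\|_2 .$$

**Assumption 2 (One correct model).** At least one of the following holds.

- **(PS)** $\operatorname{logit}e(x)=\theta^\top\phi(x)$ with $\|\theta\|_1\le B$.
- **(OR)** $m_t(x)=\beta_t^\top\phi(x)$ with $\|\beta_t\|_1\le1$ for $t=0,1$.

Since $\max_x|v^\top\phi(x)|=\|v\|_1$, the norm bounds say only that overlap and the outcome range hold throughout the cube. Let $\mathcal P$ be the set of laws satisfying both assumptions.

**Definition 1 (Gaussian workload mechanism).** Fix batches $I_1,\dots,I_K\subseteq[n]$. Round $r$ releases
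$$A_r=\sum_{i\in I_r}h_r(W_i)+\sigma Z_r ,$$
where $Z_r$ is an independent standard Gaussian vector. The query $h_r$ has any finite dimension and satisfies $\|h_r(w)\|_2\le1$. It may depend on earlier answers and on a seed independent of the data.

We assume $1\le\sigma\le n^{o(1)}$. This covers the usual calibration $\sigma=2\sqrt{2\log(1.25/\delta)}/\varepsilon$ with fixed $\varepsilon$ and $\delta=n^{-2}$. After normalization, every fixed causal workload is a mechanism with $K=1$.

Define
$$R_K=\inf\ \sup_{P\in\mathcal P}\mathbb E_P|\widehat\tau-\tau(P)|,$$
where the infimum is over mechanisms and all estimators based on their output. This includes estimators that first generate synthetic data. Define $R_K^\circ$ in the same way with disjoint batches. Then $R_K\le R_K^\circ$, with equality for $K=1$. Unless stated otherwise, constants $c,C$ depend only on $\eta$ and $\kappa$.

## 4 Reweighted Marginals and Padé Calibration

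### 4.1 A Workload Centered at the Current Propensity Score

Fix a degree $\ell$ and a center $\bar\theta$ with $\|\bar\theta\|_1\le B$. The twelve *multipliers* are
$$g(W)=\mathbb 1\{T=t\}\,Y^b\exp\{j\,\bar\theta^\top\phi(X)\},\qquad t,b\in\{0,1\},\quad j\in\{-1,0,1\}.$$
We measure $g\chi_S$ for every multiplier and every $|S|\le\ell+1$, scaled by $\{6\exp(2B)(\ell+2)\binom d{|S|}\}^{-1/2}$. The stacked query has norm at most one. When $\bar\theta=0$, these are ordinary marginal queries crossed with treatment and outcome.

Each batch has $n'=\lfloor n/K\rfloor$ records. Undoing the scaling and dividing by $n'$ gives estimates $\widehat{\mathbb E}[g\chi_S]$. We extend them linearly to $\widehat{\mathbb E}[gf]$ for polynomials $f$ of degree at most $\ell+1$.

### 4.2 Updating the Center

Write $u_\vartheta=(\vartheta-\bar\theta)^\top\phi$. Under (PS),
$$\mathbb E[T\exp(-\bar\theta^\top\phi)\mid X]=\exp(u_\theta)\,\mathbb E[1-T\mid X].\tag{1}$$
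We replace $\exp(u)$ by its Padé approximant $p(u)/p(-u)$, where
$$p(u)=\sum_{i=0}^{\ell}\frac{(2\ell-i)!\,\ell!}{(2\ell)!\,(\ell-i)!}\,\frac{u^i}{i!}.$$
This gives the estimating function
$$\widehat G(\vartheta)=\widehat{\mathbb E}\bigl[\{T\exp(-\bar\theta^\top\phi)\,p(-u_\vartheta)-(1-T)\,p(u_\vartheta)\}\phi\bigr].$$
We search over
$$\Theta(\bar\theta,\gamma)=\Bigl\{\vartheta:\|\vartheta\|_1\le B,\ \min\bigl(\|\vartheta-\bar\theta\|_1,\ \sqrt{(4\ell+2)/\kappa}\,\|\vartheta-\bar\theta\|_2\bigr)\le\ell\gamma\Bigr\}.$$
The radii are deterministic. With $C_0$ a sufficiently large constant, set
$$\xi(\gamma)=C_0d^4\sqrt{\log n}\,\Bigl\{\frac1{\sqrt{n'}}+\frac\sigma{n'}\max_{0\le i\le\ell}\frac{(\ell\gamma)^i}{i!}\binom di^{1/2}\Bigr\},$$
$$\gamma_0=2B/\ell,\qquad \gamma_r=\min\{\gamma_0,\ \gamma_{r-1}^{2\ell}+\xi(\gamma_{r-1})\}.$$

**Algorithm 1 (Padé-calibrated doubly robust estimation).**

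1. Split the records into $K$ disjoint batches and set $\theta_0=0$.
2. For $r=1,\dots,K$, measure the workload with center $\bar\theta=\theta_{r-1}$ on batch $r$. Let $\theta_r$ minimize $\|\widehat G\|_2$ over $\Theta(\bar\theta,\gamma_{r-1})$.
3. Using the last round, let $\widehat\beta_t$ minimize $\|\widehat{\mathbb E}[\mathbb 1\{T=t\}(Y-\beta^\top\phi)\phi]\|_2$ over $\|\beta\|_1\le1$. Put $\widehat m_t=\widehat\beta_t^\top\phi$.
4. Keep the last center $\bar\theta=\theta_{K-1}$. With $u=u_{\theta_K}$ and $\operatorname{tay}(u)=\sum_{i\le\ell}u^i/i!$, set
$$w_1=1+\exp(-\bar\theta^\top\phi)\operatorname{tay}(-u),\qquad w_0=1+\exp(\bar\theta^\top\phi)\operatorname{tay}(u).$$
5. Output the following quantity, truncated to $[-2,2]$:
$$\widehat\tau=\widehat{\mathbb E}\bigl[\widehat m_1-\widehat m_0+Tw_1(Y-\widehat m_1)-(1-T)w_0(Y-\widehat m_0)\bigr].$$

## 5 Theory: Minimax Error and the Cost of Few Rounds

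### 5.1 What Reweighted Marginals Achieve

**Theorem 1 (Upper bound).** There is a constant $\ell_0\ge8B$ such that, for $\ell_0\le\ell\le d/2-1$ and $n\ge2K$, Algorithm 1 gives
$$R_K^\circ\le C\{(3\gamma_{K-1})^\ell+\xi(\gamma_{K-1})+K/n\}.$$
On laws satisfying (OR), the first term can be omitted.

Taking $K=1$ and $\ell=\ell_0$ shows that the outcome model alone permits error $d^Cn^{-1/2+o(1)}$ from a fixed workload.

### 5.2 What No Workload Can Achieve

For an integer $s\ge1$ with $2s\le D:=\lfloor d/K\rfloor$, define
$$\Delta=3K(2s/D)^{s/2},\qquad a_1=\frac{\min(B,1/2)}{8s},\qquad a_{r+1}=(a_r/8)^{2s}.$$

**Theorem 2 (Lower bound).**

(i) If $\Delta\le1/(4n)$, then $R_K^\circ\ge a_K^s/8$.

(ii) If $\Delta\le\{4n\exp(K/2)\}^{-2^K}$, then $R_K\ge a_K^s/8$.

Both bounds hold even if (PS) is known to be true and every covariate pattern has probability between $2^{-d-1}$ and $2^{-d+1}$.

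### 5.3 The Minimax Exponent

Let $k$ be the least integer with $\binom dk\ge n^2$.

**Theorem 3 (Minimax error).** Fix $K$ and let $d\to\infty$.

(a) If $n$ is bounded by a polynomial in $d$, then $\liminf R_K>0$.

(b) If $\log n/\log d\to\infty$ and $\log n\le\sqrt d$, then
$$\log\frac1{R_K^\circ}=\Bigl(\frac12+o(1)\Bigr)\min\{(2k)^K\log k,\ \log n\},$$
and
$$\log\frac1{R_K^\circ}\le\log\frac1{R_K}\le\Bigl(\frac12+o(1)\Bigr)\min\{2^{K^2}(2k)^K\log k,\ \log n\}.$$

**Corollary 1 (Design rule for root-$n$ accuracy).** If $\log n=d^a$ with $0<a\le1/2$, then
$$R_1=n^{-\min\{1/2,\ 2a/(1-a)\}+o(1)}.$$
If $K\ge2$ and $\log n=b\,\log d\,(\log d/\log\log d)^{1/(K-1)}$ for a fixed $b>0$, then
$$R_K^\circ=n^{-\frac12\min\{1,\ 4^Kb^{K-1}/(K-1)\}+o(1)}.$$

The root-$n$ exponent is thus reached at $a=1/5$ with one round, and at $b=1/16$ with two.

**Corollary 2 (Rounds at polynomial sample size).** Let $n=d^b$ for a sufficiently large constant $b$. The least $K$ with $R_K^\circ\le n^{-1/4}$ is $\Theta(\log\log d)$, with constants depending on $b$.

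**Remark 1 (Generic marginals are optimal).** For $K=1$, Algorithm 1 measures only ordinary marginals crossed with $(T,Y)$. Over $\mathcal P$, no causal feature map improves on their error exponent. This is consistent with the error decomposition of Asiaee and Aryan (2026). It shows that the terms in that decomposition cannot all be made small by a better choice of features.

## 6 Uncertainty Quantification from a Workload Release

**Corollary 3 (Length of valid intervals).** Under the corresponding condition of Theorem 2, every interval computed from the release that has 95% coverage throughout $\mathcal P$ has expected length at least $a_K^s/5$ at some law in $\mathcal P$.

This applies to noise-aware multiple imputation and to bias-aware corrections of it. With a fixed number of rounds and polynomially many records, these intervals cannot shrink uniformly while retaining coverage. Conversely, the error bound in the proof of Theorem 1 holds with probability at least $1-K/n$, so it supplies valid intervals with the exponent of Theorem 3(b).

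## 7 Conclusion

Preserving the moments in a doubly robust score does not by itself preserve double robustness. For the standard logistic model, the best fixed workload needs $\exp(d^{1/5+o(1)})$ records to reach the root-$n$ exponent. A second round reduces this to a quasi-polynomial, and further rounds follow the hierarchy in Corollary 1. The useful form of adaptivity is to reweight the queries by a fitted propensity score. Appendix B lists the limitations.

## Appendix A: Proofs

We use two classical facts. Under the uniform law on the cube, hypercontractivity gives, for $q\ge2$,
$$\|v^\top\phi\|_{L^q}\le\sqrt{q-1}\,\|v\|_2\tag{2}$$
(O'Donnell, 2014, Chapter 9). The Padé remainder for the exponential is
$$\operatorname{rem}(u):=\exp(u)p(-u)-p(u)=\frac{(-1)^\ell u^{2\ell+1}}{(2\ell)!}\int_0^1z^\ell(1-z)^\ell\exp(zu)\,dz\tag{3}$$
(see Baker and Graves-Morris, 1996).

### A.1 Proof of Theorem 1: Upper Bound

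Fix a round and condition on the past. Write $\Theta=\Theta(\bar\theta,\gamma)$, where $\gamma\le\gamma_0$. By Assumption 1 and (2), every $\vartheta\in\Theta$ satisfies
$$|u_\vartheta|\le2B,\qquad \|u_\vartheta\|_{L^q}\le\ell\gamma\quad(q\le4\ell+2),\tag{4}$$
both under $P$ and under the uniform law.

**Lemma 1 (Measurement error).** With probability at least $1-1/n$,
$$|(\widehat{\mathbb E}-\mathbb E)[gf]|\le\xi(\gamma)/d$$
simultaneously for all multipliers $g$ and all $f$ of the form $\phi_j\phi_{j'}$ or $\pi(u_\vartheta)\phi_j$. Here $\vartheta\in\Theta$, and $\pi$ is any polynomial of degree at most $\ell$ whose $i$th coefficient has absolute value at most $1/i!$.

*Proof.* The error has a sampling part and a Gaussian part. Below, each high-probability statement can be given failure probability at most $1/(4n)$.

By Hoeffding's inequality and a union bound, the sampling errors of all $g\chi_S$ are at most $C\sqrt{d\log n/n'}$. The sum of the absolute Fourier coefficients of a function is submultiplicative, so for each listed $f$ it is at most $\exp(2B)$. This bounds the sampling part.

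The Gaussian errors of the coordinates $g\chi_S$ are independent, with standard deviations
$$\sigma_{|S|}=C\sigma\sqrt{(\ell+2)\tbinom d{|S|}}\big/n'.$$
These increase with $|S|$ because $\ell+1\le d/2$. The case $f=\phi_j\phi_{j'}$ follows from a union bound. By Parseval's identity and (4), the Gaussian error for $f=u_\vartheta^i\phi_j/i!$ has standard deviation at most
$$\sigma_{i+1}\frac{(\ell\gamma)^i}{i!}\le\frac{Cd\,\sigma}{n'}\binom di^{1/2}\frac{(\ell\gamma)^i}{i!}.$$

Take a $2^{-d}$-net of $\Theta$ in $\ell_1$, with log-cardinality at most $Cd^2$. A union bound over the net, $g$, $i$ and $j$ costs a factor $Cd\sqrt{\log n}$. Summing over $i\le\ell$ costs a factor at most $d$.

Finally, moving $\vartheta$ to the net changes the Fourier coefficients of $\pi(u_\vartheta)\phi_j$ by at most $\exp(2B)2^{-d}$ in $\ell_1$. All coordinate errors are at most $C\sigma_{\ell+1}\sqrt{d\log n}$ with high probability. Since $\binom d{\ell+1}\le2^d$, this last contribution is at most $Cd\sqrt{\log n}\,\sigma/n'$. ∎

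**Lemma 2 (One Padé step).** Suppose (PS) holds, $\theta\in\Theta$ and $\ell\ge\ell_0$. On the event of Lemma 1, any minimizer $\widehat\theta$ of $\|\widehat G\|_2$ over $\Theta$ satisfies
$$\|\widehat\theta-\theta\|_2\le C\{\gamma^{2\ell}+\xi(\gamma)\}.$$

*Proof.* The $i$th coefficient of $p$ is at most $2^{-i}/i!$ and tends to this value as $\ell\to\infty$. Hence $p(u)\to\exp(u/2)$ uniformly on $[-2B,2B]$, and $p\ge\exp(-B)/2$ on this interval for $\ell\ge\ell_0$.

Let $G$ be the population version of $\widehat G$. Lemma 1 gives $\sup_\Theta\|\widehat G-G\|_2\le2\xi(\gamma)$. By (1),
$$G(\vartheta)=\mathbb E\bigl[(1-e(X))\{\exp(u_\theta)-\exp(u_\vartheta)\}p(-u_\vartheta)\phi\bigr]+\mathbb E\bigl[(1-e(X))\operatorname{rem}(u_\vartheta)\phi\bigr].$$
By Assumption 1, (3) and (4), the second vector has norm at most
$$C\|\operatorname{rem}(u_\vartheta)\|_{L^2}\le C\,4^{-\ell}(\ell\gamma)^{2\ell+1}/(2\ell)!\le C\gamma^{2\ell}.$$

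The inner product of the first vector with $\theta-\vartheta$ is at least
$$c\,\mathbb E(u_\theta-u_\vartheta)^2\ge c\kappa\|\theta-\vartheta\|_2^2.$$
Thus $\|\theta-\vartheta\|_2\le C\{\|G(\vartheta)\|_2+\gamma^{2\ell}\}$ on $\Theta$, and $\|G(\theta)\|_2\le C\gamma^{2\ell}$. Minimality gives $\|G(\widehat\theta)\|_2\le\|G(\theta)\|_2+4\xi(\gamma)$, which completes the proof. ∎

*Proof of Theorem 1.* Work on the event that Lemma 1 holds in every round. It has probability at least $1-K/n$.

Under (PS), we have $\theta\in\Theta(\theta_r,\gamma_r)$ for every $r$. This is automatic when $\gamma_r=\gamma_0$. Otherwise it follows by induction from Lemma 2, because $C\sqrt{(4\ell+2)/\kappa}\le\ell$ for $\ell\ge\ell_0$.

Put $\gamma=\gamma_{K-1}$. Write $1=T+(1-T)$ in the first two terms of the score in step 5. The score is then a combination of functions from Lemma 1 with bounded total coefficient. Replacing $\widehat{\mathbb E}$ by $\mathbb E$ changes $\widehat\tau$ by at most $C\xi(\gamma)$. The resulting population quantity differs from $\tau$ by
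$$\mathbb E[(e(X)w_1-1)(m_1-\widehat m_1)]-\mathbb E[((1-e(X))w_0-1)(m_0-\widehat m_0)].\tag{5}$$
All four factors are bounded by a constant.

Under (PS), the exact weights are $1+\exp(\mp\bar\theta^\top\phi)\exp(\mp u_\theta)$. By Taylor's theorem, (4) and Lemma 2, the $L^1$ error of each $w_t$ is at most
$$C\Bigl\{\frac{(\ell\gamma)^{\ell+1}}{(\ell+1)!}+\|\theta_K-\theta\|_2\Bigr\}\le C\{(3\gamma)^\ell+\xi(\gamma)\}.$$

Under (OR), the population estimating function in step 3 equals $\mathbb E[\mathbb 1\{T=t\}\phi\phi^\top](\beta_t-\beta)$. This matrix is at least $\eta\kappa I$. Lemma 1 and minimality give $\|\widehat\beta_t-\beta_t\|_2\le C\xi(\gamma)$, hence $\|\widehat m_t-m_t\|_{L^1}\le C\xi(\gamma)$.

In either case (5) obeys the required bound. The failure event contributes at most $4K/n$ to the risk. ∎

### A.2 Proof of Theorem 2: Lower Bound

**Hidden sets.** Take $K$ disjoint blocks of $D$ coordinates. Independently choose a uniformly random subset $S_r$ of block $r$, with $|S_r|=2s-1$ for $r<K$ and $|S_K|=s$. Put
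$$o_r(x)=\prod_{i\in S_r}(1+a_rx_i),\qquad O_r=o_1\cdots o_r,\qquad O_0=1.$$
Each $\log O_r$ is affine on the cube. Since $\sum_ra_r\le2a_1$,
$$|\log O_r|\le8sa_1=\min(B,1/2).\tag{6}$$

Call a function *$r$-high* if it has two properties:

- It depends on block $r$ only through $x_{S_r}$.
- For every value of the other variables, it is orthogonal under the uniform law to all polynomials in $x_{S_r}$ of degree less than $s$.

**Lemma 3 (Splitting between the arms).** For $r<K$ there is a linear operator $\Pi_r$ on functions of $x_{S_r}$ such that $\Pi_rf$ and $o_r(f-\Pi_rf)$ are both $r$-high, and
$$\|\Pi_rf\|_\infty\le(4/a_r)^{2s-1}\|f\|_\infty .$$

*Proof.* Write $a=a_r$ and $S=S_r$. For $U\subseteq S$, set
$$z_U=\prod_{i\in U}(1+ax_i),\qquad z_U^*=\prod_{i\in U}\frac{x_i}a\prod_{i\in S\setminus U}\Bigl(1-\frac{x_i}a\Bigr).$$
A coordinatewise calculation gives $\langle z_U,z_{U'}^*\rangle=\mathbb 1\{U=U'\}$ in the uniform inner product.

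Let $V$ be the space of polynomials of degree less than $s$. It is spanned by $\{z_U:|U|<s\}$. It is also spanned by $\{1/z_U:|U|<s\}$, since $1/(1+ax_i)$ is a nonconstant affine function of $x_i\in\{\pm1\}$. As $o_r/z_U=z_{S\setminus U}$ and $|S|=2s-1$, the space $o_rV$ is spanned by $\{z_U:|U|\ge s\}$.

Define
$$\Pi_rf=\sum_{|U|\ge s}\langle f,z_U\rangle z_U^* .$$
Then $\Pi_rf\perp V$ and $f-\Pi_rf\perp o_rV$, which are the two orthogonality claims. Each $z_U$ is positive with mean one, so $|\langle f,z_U\rangle|\le\|f\|_\infty$. There are at most $2^{2s-1}$ terms, and $\|z_U^*\|_\infty\le(2/a)^{2s-1}$. ∎

**A chain of laws.** Apply $\Pi_r$ with the other coordinates held fixed, and define
$$f_1=\tfrac12,\qquad f_{r+1}=f_r+(1/o_{r+1}-1)\,\Pi_rf_r .$$
The function $f_r$ depends only on the sets $S_1,\dots,S_r$ and their coordinates. Direct expansion gives
$$O_{r+1}f_{r+1}-O_rf_r=O_{r-1}(o_{r+1}-1)\;o_r(f_r-\Pi_rf_r).$$
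By Lemma 3, both $f_{r+1}-f_r$ and $O_{r+1}f_{r+1}-O_rf_r$ are $r$-high. In particular they have mean zero. Thus $f_r+O_rf_r$ has mean one for every $r$, as it does for $r=1$.

We also have $\|1/o_{r+1}-1\|_\infty\le8sa_{r+1}$, so
$$\|f_{r+1}-f_r\|_\infty\le8s\,(a_r/8)^{2s}(4/a_r)^{2s-1}\|f_r\|_\infty\le a_r\|f_r\|_\infty .$$
Since $\sum_ra_r\le1/8$, induction gives $3/8\le f_r\le5/8$.

Let $\lambda$ be uniform on $\{\pm1\}^d\times\{0,1\}\times\{\pm1\}$, and put $P_0=\lambda$. For $1\le r\le K$, let $P_r$ have $\lambda$-density
$$2tf_r(x)+2(1-t)O_r(x)f_r(x).$$
Obtain $P_\pm$ by adding $\pm\frac12ty\,\chi_{S_K}(x)$ to the density of $P_K$. We write $P_{K+1}$ for either of $P_\pm$. All these densities lie in $[0,3]$, and the density of $P_{r+1}-P_r$ is $r$-high for $1\le r\le K$.

Under $P_\pm$, the propensity score is $1/(1+O_K)$, so (PS) and overlap follow from (6). The density of $X$ relative to uniform is $f_K(1+O_K)\in[1/2,2]$. Together with (2), this proves Assumption 1. Hence $P_\pm\in\mathcal P$.

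The outcome regressions are $m_0=0$ and $m_1=\pm\chi_{S_K}/(4f_K)$. The blocks are independent under $\lambda$ and each $o_r$ has mean one, so
$$\tau(P_\pm)=\pm\tfrac14\mathbb E_\lambda[\chi_{S_K}(1+O_K)]=\pm\tfrac14a_K^s .\tag{7}$$

**Lemma 4 (Later links are hidden).** Let $1\le r<j\le K+1$. Let $F$ be a Hilbert-space-valued function of $w$, possibly random but independent of $(S_r,\dots,S_K)$, with $\|F(w)\|\le L$. Then
$$\mathbb E\Bigl\|\int F\,d(P_j-P_r)\Bigr\|^2\le L^2\Delta^2 .$$

*Proof.* Condition on $F$ and fix $i$ with $r\le i<j$. Expand in the characters of the $(d+2)$-dimensional cube. The density of $P_{i+1}-P_i$ has $L^2(\lambda)$ norm at most $3$. It involves only characters whose part in block $i$ is a subset of $S_i$ of size at least $s$.

A fixed character has this property with probability at most $(2s/D)^s$. Cauchy–Schwarz and Parseval's identity give
$$\mathbb E\Bigl\|\int F\,d(P_{i+1}-P_i)\Bigr\|^2\le9(2s/D)^sL^2 .$$
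Sum over $i$ using Minkowski's inequality. ∎

It now suffices to show that the transcript laws under $P_+$ and $P_-$ are within $1/2$ in total variation, on average over the hidden sets. The two-point bound and (7) then give risk at least $\frac14a_K^s(1-\frac12)$. We condition on the seed throughout.

**Part (i): disjoint batches.** Consider an ideal experiment that draws batch $r$ from $P_r$. Its law does not depend on the sign in $P_\pm$. Its answers before round $r$ are independent of $(S_r,\dots,S_K)$.

Given these answers, let $g=h_r/\sigma$ and
$$F(w)=\exp\{\langle g(w),Z\rangle-\|g(w)\|_2^2/2\},$$
viewed as an element of $L^2$ of a standard Gaussian $Z$. This is the density of $g(w)+Z$ relative to $Z$, and $\|F(w)\|^2\le\exp(1)$.

Change one record of batch $r$ from $P_r$ to $P_{K+1}$. The other records contribute an independent summand, which cannot increase total variation. The law of $A_r$ therefore changes by at most $\frac12\|\int F\,d(P_{K+1}-P_r)\|$. By Lemma 4, this has expectation at most $\Delta$ in the ideal experiment.

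Sum over records, and over rounds by successive maximal couplings. The real and ideal transcripts are within $n\Delta\le1/4$ on average. The triangle inequality proves (i).

**Part (ii): reused records.** We use an induction that allows a few extra fixed records. An *$r$-list* consists of:

- at most $n$ independent random records, each with one of the laws $P_r,\dots,P_{K+1}$;
- at most $2(K-r)$ fixed records in the support of $\lambda$.

Each record takes part in a specified set of rounds. The law indices, fixed records and participation sets do not depend on the hidden sets.

For an $r$-list, compare the law of $(A_1,\dots,A_r)$ with its law when every random record is drawn from $P_r$. Let $\Gamma_r$ be the supremum over $r$-lists of the total variation distance, averaged over the hidden sets. Then $\Gamma_0=0$.

To bound $\Gamma_r$, change the random records one at a time. Consider a change from $P_j$ to $P_r$, and put $Q=P_j-P_r$. Let $\mathcal L$ be the list of all other records. Put $g_i=h_i/\sigma$ if the changed record takes part in round $i$, and $g_i=0$ otherwise.

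Run the mechanism on $\mathcal L$ alone. Conditionally on its records, adding a record $w$ multiplies the density of the first $r$ answers by
$$F(w)=\prod_{i\le r}\exp\{\langle g_i(w),Z_i\rangle-\|g_i(w)\|_2^2/2\}.$$
By Cauchy–Schwarz, the change costs at most
$$\frac12\Bigl(\iint\Psi\,dQ\,dQ\Bigr)^{1/2},\qquad \Psi(w,w')=\mathbb E[F(w)F(w')],$$
where the expectation is conditional on the hidden sets.

The product $F(w)F(w')$ is the density factor for adding *both* records, multiplied by
$$\exp\sum_{i\le r}\langle g_i(w),g_i(w')\rangle .$$
This last factor lies in $[0,\exp K]$ and depends only on $A_1,\dots,A_{r-1}$. So $\Psi(w,w')$ is its expectation for the list $\mathcal L$ augmented by $w$ and $w'$, which is an $(r-1)$-list.

Define $\Psi_0$ in the same way as $\Psi$, but with all random records drawn from $P_{r-1}$. For every fixed $w,w'$, the average of $|\Psi-\Psi_0|$ over the hidden sets is at most $\exp(K)\Gamma_{r-1}$.

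The kernel $\Psi_0$ is positive semidefinite, has diagonal at most $\exp K$, and depends only on $S_1,\dots,S_{r-1}$. It is therefore the Gram kernel of a function to which Lemma 4 applies. Using also $|Q|\le3\lambda$, we obtain
$$\mathbb E\iint\Psi\,dQ\,dQ\le\exp(K)\,(\Delta^2+9\Gamma_{r-1}).$$

Sum over at most $n$ changes and apply Jensen's inequality. With $M=2n\exp(K/2)$,
$$\Gamma_r\le M\max\{\Delta,\ \Gamma_{r-1}^{1/2}\}.$$
Induction gives $\Gamma_r\le M^2\Delta^{2^{1-r}}$. Under the hypothesis of (ii), $\Gamma_K\le1/4$. Both $P_+$ and $P_-$ thus give transcripts within $1/4$, on average, of the transcript under $P_K$. ∎

### A.3 Proof of Theorem 3: Minimax Error

We first solve the two recursions. From the definition of $a_r$, uniformly in $K$,
$$\log(1/a_K^s)\le\tfrac12(2s)^K(\log s+C).\tag{8}$$
Next, $\xi$ is increasing. If $\xi(\gamma_0)\le\bar\xi\le1/4$, then $2\gamma_r\le\max\{(2\gamma_{r-1})^{2\ell},4\bar\xi\}$, and hence
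$$2\gamma_r\le\max\{(2\gamma_0)^{(2\ell)^r},\ 4\bar\xi\}.\tag{9}$$

**Part (a).** If $n\le d^b$, choose a fixed integer $s>2^{K+1}b$. Theorem 2(ii) applies for all large $d$, and $a_K^s$ is a positive constant.

**Part (b).** The hypotheses and the bounds $(d/j)^j\le\binom dj\le(3d/j)^j$ imply
$$k\to\infty,\qquad k\le\sqrt d,\qquad k\log(d/k)\sim2\log n .$$
In particular, $d^C$ and $C^k$ are $n^{o(1)}$. Fix $\zeta\in(0,1/2)$.

*Lower bounds on the risk.* With $s=\lceil(1+\zeta)k\rceil$, we have $\Delta=n^{-1-\zeta+o(1)}$. Theorem 2(i) and (8) give
$$\log(1/R_K^\circ)\le(\tfrac12+o(1))(1+\zeta)^K(2k)^K\log k .$$
With $s=\lceil(1+\zeta)2^Kk\rceil$, Theorem 2(ii) gives the same bound for $R_K$, multiplied by $2^{K^2}$.

Also $R_K\ge c/\sqrt n$. To see this, apply the two-point bound with uniform $X$, $e(x)=1/2$, $Y\in\{\pm1\}$, $m_0=0$ and $m_1=\pm c'/\sqrt n$.

*Upper bound on the risk.* Take $\ell=\lfloor(1-\zeta)k\rfloor$. For $1\le i\le\ell$, use $\binom di\le(3d/i)^i$, $i!\ge(i/3)^i$ and $(\ell/i)^i\le3^\ell$ to get
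$$\frac{(\ell\gamma)^i}{i!}\binom di^{1/2}\le27^\ell\bigl(\gamma\sqrt{d/\ell}\bigr)^i\le27^\ell\max\{1,\ \gamma^\ell(d/\ell)^{\ell/2}\}.$$
Since $(d/\ell)^{\ell/2}=n^{1-\zeta+o(1)}$, uniformly in $\gamma\le\gamma_0$,
$$\xi(\gamma)\le n^{-1/2+o(1)}+n^{-\zeta+o(1)}\gamma^\ell .$$
Thus (9) holds with $\bar\xi=n^{-\zeta/2}$ for large $d$. As $\ell\to\infty$, we eventually have $(6\bar\xi)^\ell\le1/n$. Theorem 1 now gives
$$R_K^\circ\le C(3/2)^\ell(4B/\ell)^{\ell(2\ell)^{K-1}}+n^{-1/2+o(1)}.$$
The negative logarithm of the first term is $(\frac12+o(1))(2\ell)^K\log\ell$. Letting $\zeta\downarrow0$ in all the bounds proves (b). ∎

### A.4 Proofs of the Corollaries

**Corollary 1.** If $\log n=d^a$, then $\log k\sim a\log d$ and $k\sim2\log n/\{(1-a)\log d\}$. Hence $2k\log k\sim\{4a/(1-a)\}\log n$.

In the second regime, $k\sim2b(\log d/\log\log d)^{1/(K-1)}$ and $\log k\sim\log\log d/(K-1)$. Hence
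$$(2k)^K\log k/\log n\to4^Kb^{K-1}/(K-1).$$
Substitute these into Theorem 3(b). ∎

**Corollary 2.** Take $\ell=\ell_0$. For $K\le\log n$, we have $\xi(\gamma_0)\le\bar\xi:=d^Cn^{-1/2+o(1)}$. Since $2\gamma_0\le1/2$, (9) gives $\gamma_{K-1}\le2\bar\xi$ for some $K=O(\log\log n)$. Theorem 1 then gives $R_K^\circ\le d^Cn^{-1/2+o(1)}$, which is below $n^{-1/4}$ when $b$ is large.

Conversely, suppose $K\le\log d$ and fix $s>2b$. Theorem 2(i) applies for large $d$. By (8), $R_K^\circ\le n^{-1/4}$ forces $(2s)^K=\Omega(\log d)$. ∎

**Corollary 3.** By Section A.2, some choice of hidden sets makes the two joint laws of seed and transcript at most $1/2$ apart. Under $P_+$, the interval contains $\tau(P_+)$ with probability at least $0.95$, and contains $\tau(P_-)$ with probability at least $0.45$. It contains both with probability at least $0.4$. By (7), its length on that event is at least $a_K^s/2$. ∎

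## Appendix B: Additional Discussion, Limitations, and Future Work

**Scope of the lower bound.** Theorem 2 covers any choice of queries based on earlier answers and any post-processing, including maximum-entropy reconstruction. It does not cover the exponential-mechanism selection step in \textsc{Causal-AIM}, which accesses the data through a nonlinear utility. It also does not restrict general DP algorithms.

**Limitations.** For $K\ge2$, we determine the leading constant only for disjoint batches. With reuse, our bounds on $\log(1/R_K)$ differ by a factor of up to $2^{K^2}$. The rates are worst-case and asymptotic, and the finite-sample lower bound can be numerically very small. Algorithm 1 uses the moments directly, and we do not give an efficient method for its nonconvex minimization. We report no experiments.

**Future work.** Three questions remain open: whether record reuse changes the leading constant, whether a maximum-entropy table can attain the same exponent with a standard downstream estimator, and how the hierarchy changes for heavy-tailed designs.
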